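# Sequential Predictors without ISS for Globally Lipschitz Retarded Systems: A Sharp 1/e Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when sequential predictors can dispense with input-to-state stability (ISS). For globally Lipschitz retarded plants, Yu and Lin compensate long input/output delays when the loop without these delays is exponentially stable or ISS. We assume only that a globally Lipschitz feedback makes this loop globally asymptotically stable. Let $\delta$ be the state delay, and let $a$ and $b$ be Lipschitz constants of the loop in the present state and in the state history.

If $b\delta e^{1+a\delta}\le 1$, and in particular if there is no state delay, sequential predictors compensate any constant input delay. They also work from a delayed output, given a globally Lipschitz observer whose exponential rate exceeds the least root $\mu$ of $\mu=a+be^{\mu\delta}$.

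Both bounds are sharp for all $b,\delta>0$. When the inequality fails, we construct a third-order plant with these constants that the exact predictor stabilizes. No chain with constant scalar gains stabilizes it, under any globally Lipschitz memoryless feedback from the last stage. For each observer rate below $\mu$ (for every rate, when the inequality fails), we construct such a plant that no causal output feedback stabilizes. The rate exactly equal to $\mu$ is left open.

## I. Introduction

A long input delay is usually compensated by applying a nominal feedback to a prediction of the state. How robust this feedback must be depends on how the prediction is computed.

The reduction method [2] and its nonlinear versions [3], [4] predict the state exactly. After one delay interval the plant follows the nominal loop, so global asymptotic stability (GAS) of that loop is inherited. The price is an integral equation in the controller.

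Sequential predictors replace the integral equation by a chain of delay differential equations [5], [6]. Their prediction is only asymptotically correct, so the nominal loop has to withstand a decaying error. For this reason, [7] and [8] impose ISS conditions. Yu and Lin [1] recently extended the approach to retarded plants with input and output delays. They assume either ISS with respect to measurement errors, or global exponential stability (GES) with global Lipschitz continuity (GLC). The second hypothesis implies the first [9, Theorem 22].

There are reasons to expect that some such hypothesis is needed. A stabilizable system may have no continuous static feedback that tolerates small sensor errors [10]. GAS can be destroyed by an integrable perturbation [11], and a GES system that is not GLC can be driven to infinity by a decaying exponential [12]. Separation results also rely on extra properties, such as contraction in the recent paper [13]. The obstructions to output feedback in [14], however, rest on finite escape times, which GLC plants do not have.

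We ask whether GAS alone suffices when the plant and the feedback are GLC. The answer depends on the state delay, through the number $b\delta e^{1+a\delta}$.

1. If this number is at most one, GAS suffices for state feedback (Theorem 3.1). It also suffices for output feedback when a GLC observer has rate greater than $\mu$ (Theorem 4.1).
2. If $b,\delta>0$ and the observer rate is below $\mu$, there may be no stabilizing causal output feedback at all (Theorem 5.2).
3. If the number exceeds one, a single plant defeats every scalar-gain chain, whatever its length and whatever GLC memoryless feedback is applied to its last stage (Theorem 5.4).

For a loop described by one Lipschitz constant $L$ in the supremum norm, the threshold reads $L\delta\le 1/e$. Sharpness refers to the class of plants with given $(a,b,\delta)$. Individual plants beyond the threshold may still be covered by [1]. Below the threshold, Theorem 3.1 covers plants that admit neither a GES feedback nor a locally Lipschitz ISS feedback (Corollary 5.3).

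The constant $1/e$ is classical in the Ryabov–Driver theory of small delays [15], [16] and in oscillation theory [17]. Our positive results combine the small-delay idea with the shadowing of rapidly decaying perturbations, as in [18]. Our counterexamples use oscillation theory to make a very fragile loop GAS.

Section II gives the hypotheses and two lemmas. Sections III and IV treat state and output feedback. Section V proves sharpness, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_c$ is the supremum norm on $C([-\delta,0],\mathbb R^n)$. We write $x_t(\theta)=x(t+\theta)$ and $z^i_t(\theta)=z_i(t+\theta)$. The oscillation $\operatorname{osc}$ of a real function on an interval is its maximum minus its minimum. Finally, $\operatorname{sat}(s)=\min\{1,\max\{s,-1\}\}$ and $\sigma(s)=\min\{1,\max\{s,0\}\}$.

## II. Standing Assumptions and Two Lemmas

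Consider the plant
$$\dot x(t)=f(x_t,u(t-d)),\qquad y(t)=h(x(t-\tau)),\tag{1}$$
with known constant delays $\delta,d,\tau\ge0$. The maps $f$ and $h$ vanish at the origin and are GLC, with
$$\|f(\phi,u)-f(\varphi,v)\|\le L_f(\|\phi-\varphi\|_c+\|u-v\|).$$

As in [1], $u(t)=0$ for $t<0$. The initial functions of the plant and the predictors are arbitrary continuous functions on $[-\Delta,0]$, where $\Delta=\delta+d+\tau$. We denote their joint supremum norm by $N$. A closed loop is GAS if its state is bounded by $\beta(N,t)$ for some $\beta\in\mathcal{KL}$.

**Assumption 2.1.** There is a GLC feedback $\alpha$, with $\alpha(0)=0$, for which the nominal loop
$$\dot x(t)=g(x_t),\qquad g(\phi):=f(\phi,\alpha(\phi(0))),\tag{2}$$
is GAS. The constants $a,b\ge0$, with $a+b>0$, satisfy
$$\|g(\phi)-g(\varphi)\|\le a\|\phi(0)-\varphi(0)\|+b\|\phi-\varphi\|_c\quad\text{for all }\phi,\varphi.\tag{3}$$

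**Assumption 2.2 (observer of rate $\lambda$).** There are a GLC functional $F$, with $F(0,0,0)=0$, and a constant $\lambda_1$ such that, for every piecewise continuous input, the solutions of (1) and of
$$\dot{\hat x}(t)=F(\hat x_t,u(t-d),h(x(t)))$$
satisfy $\|x(t)-\hat x(t)\|\le\lambda_1\|x_0-\hat x_0\|_c\,e^{-\lambda t}$ for $t\ge0$.

**Remark 2.3.** Inequality (3) is no restriction. If $L_\alpha$ is a Lipschitz constant of $\alpha$, it holds with $a=L_fL_\alpha$ and $b=L_f$. Thus Assumption 2.1 is [1, Assumption 2.1] with GES replaced by GAS.

Define the *critical rate*
$$\mu=\mu(a,b,\delta):=\inf\{s\ge0:\chi(s)\ge0\},\qquad \chi(s):=s-a-be^{s\delta},$$
with $\inf\emptyset=\infty$. Since $\chi(0)<0$, a finite $\mu$ is positive and is the least root of $\chi$.

If $b\delta=0$, then $\mu=a+b$. Otherwise $\chi$ is strictly concave, with maximum $-\delta^{-1}\ln(b\delta e^{1+a\delta})$. Hence $\mu<\infty$ if and only if
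$$b\delta e^{1+a\delta}\le1.\tag{4}$$

The first lemma is a comparison argument of Halanay type, run backward from $t=\infty$.

**Lemma 2.4.** Let (3) and (4) hold, and let $\lambda>\mu$. There is a constant $K$ with the following property. If
$$\dot x(t)=g(x_t)+v(t),\qquad \|v(t)\|\le Ve^{-\lambda t},\qquad t\ge0,$$
with $v$ measurable, then some solution $\bar x$ of (2) satisfies
$$\|x(t)-\bar x(t)\|\le KVe^{-\mu t},\qquad t\ge-\delta.$$
In particular, if (2) is GAS with estimate $\beta$, then
$$\|x(t)\|\le\beta\big(\|x_0\|_c+KVe^{\mu\delta},t\big)+KVe^{-\mu t},\qquad t\ge0.\tag{5}$$

*Proof:* The function $\chi$ has at most two roots, so we may pick $\lambda'\in(\mu,\lambda]$ with $\chi(\lambda')\ne0$. Put
$$\rho(t)=K_0e^{-\mu t}+\frac{e^{-\lambda't}}{\chi(\lambda')}.$$
For large $K_0$, this function is positive and decreasing on $[-\delta,\infty)$, whatever the sign of $\chi(\lambda')$. It is bounded there by $Ke^{-\mu t}$ for some $K$. Since $\chi(\mu)=0$, differentiation shows that
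$$\rho(t)=\int_t^\infty\big[a\rho(s)+b\rho(s-\delta)+e^{-\lambda's}\big]ds,\qquad t\ge0.\tag{6}$$

Let $\mathcal S$ be the set of continuous $\eta:[-\delta,\infty)\to\mathbb R^n$ with $\|\eta(t)\|\le V\rho(t)$. It is convex and closed in the supremum norm. Define
$$(\Gamma\eta)(t)=\int_{\max\{t,0\}}^\infty\big[v(s)+g(x_s)-g(x_s+\eta_s)\big]ds.$$
For $\eta\in\mathcal S$ we have $\|\eta_s\|_c\le V\rho(s-\delta)$. Thus (3) and (6) give $\Gamma\mathcal S\subset\mathcal S$.

The map $\Gamma$ is continuous by dominated convergence. The functions in $\Gamma\mathcal S$ are equi-Lipschitz and tend to zero uniformly, so $\Gamma\mathcal S$ is relatively compact. Schauder's theorem gives a fixed point $\eta$. Then $\bar x=x+\eta$ solves (2) for $t\ge0$ and has the required bound. Applying the GAS estimate to $\bar x$ gives (5). ∎

The second lemma is a standard fact of oscillation theory; see [17].

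**Lemma 2.5.** Let $b,\delta>0$. Suppose that a positive $C^1$ function $p$ on $[t_0-\delta,\infty)$ satisfies
$$\dot p(t)\le-ap(t)-bp(t-\delta),\qquad t\ge t_0.$$
Then $\mu(a,b,\delta)<\infty$, and $p(t)=O(e^{-st})$ for every $s<\mu(a,b,\delta)$.

*Proof:* A proof is included in the Appendix.

## III. State Feedback without ISS

In this section the state is measured and $\tau=0$.

**Theorem 3.1.** Let Assumption 2.1 and (4) hold. Fix any $\lambda>\mu$, set
$$k=2(\lambda+L_fe^{\lambda\delta}),\tag{7}$$
and take a positive integer $m\ge4kd$. With $T=d/m$ and $z_0=x$, the controller
$$\begin{aligned}u(t)&=\alpha(z_m(t)),\\ \dot z_i(t)&=f\big(z^i_t,u(t-d+iT)\big)-k\big(z_i(t-T)-z_{i-1}(t)\big),\quad i=1,\dots,m,\end{aligned}\tag{8}$$
makes the closed loop GAS.

**Remark 3.2.** The chain (8) is that of [1], tuned differently. Its errors must now decay faster than $e^{-\mu t}$, so the gain depends on the nominal loop as well as on $L_f$. We have not optimized $m$.

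**Proof of Theorem 3.1:** The letter $C$ denotes constants independent of time and of the initial functions. All maps are GLC and vanish at zero. Hence solutions exist for all $t\ge0$ and are bounded by $CN$ on any fixed bounded interval.

Set $e_i(t)=z_i(t)-x(t+iT)$ and $t_1=\Delta+2T$. For $i\ge1$ and almost all $t\ge t_1-T$,
$$\dot e_i(t)=D_i(t)-ke_i(t-T)+ke_{i-1}(t),\qquad\|D_i(t)\|\le L_f\|e^i_t\|_c.\tag{9}$$
We prove by induction that
$$\|e_i(t)\|\le CNe^{-\lambda t},\qquad t\ge0.\tag{10}$$
This is clear for $e_0=0$. Assume it for $i-1$, and put
$$M(t)=\max_{0\le s\le t}e^{\lambda s}\|e_i(s)\|,\qquad L_\lambda=L_fe^{\lambda\delta}.$$
For $t_1-T\le s\le t$, equation (9) gives
$$\|\dot e_i(s)\|\le\big[(L_\lambda+ke^{\lambda T})M(t)+CN\big]e^{-\lambda s}.$$
Substitute $e_i(s-T)=e_i(s)-\int_{s-T}^s\dot e_i$ in (9). For $t_1\le s\le t$ we obtain
$$\|\dot e_i(s)+ke_i(s)\|\le[\vartheta M(t)+CN]e^{-\lambda s},$$
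where $\vartheta=L_\lambda+kTe^{\lambda T}(L_\lambda+ke^{\lambda T})$.

We have $kT\le1/4$, and both $\lambda$ and $L_\lambda$ are at most $k/2$. Therefore
$$\vartheta\le L_\lambda+\tfrac k4e^{1/8}\big(\tfrac12+e^{1/8}\big)<L_\lambda+\tfrac k2=k-\lambda.$$
Variation of constants from $t_1$ yields
$$M(t)\le CN+\frac{\vartheta}{k-\lambda}M(t).$$
Thus $M(t)\le CN$, which proves (10).

Now write the plant as $\dot x=g(x_t)+v(t)$, with $v(t)=f(x_t,u(t-d))-g(x_t)$. For $t\ge d$,
$$u(t-d)=\alpha\big(x(t)+e_m(t-d)\big),$$
so $\|v(t)\|\le L_fL_\alpha\|e_m(t-d)\|$. On $[0,d]$ we have $\|v(t)\|\le CN$. Hence $\|v(t)\|\le CNe^{-\lambda t}$ for all $t\ge0$, and (5) gives
$$\|x(t)\|\le\beta(CN,t)+CNe^{-\mu t}.$$
Since $z_i(t)=x(t+iT)+e_i(t)$, the predictor states also have a $\mathcal{KL}$ bound. ∎

Without state delay, condition (4) is automatic.

**Corollary 3.3.** Consider $\dot x(t)=f(x(t),u(t-d))$, where $f$ and $\alpha$ are GLC and vanish at zero. Suppose that $\dot x=f(x,\alpha(x))$ is GAS and has Lipschitz constant $L_g$. Then (8) makes the closed loop GAS for every $k>2(L_f+L_g)$ and every positive integer $m\ge4kd$.

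*Proof:* Apply Theorem 3.1 with $\delta=b=0$, $a=\mu=L_g$ and $\lambda=k/2-L_f$. ∎

## IV. Output Feedback without ISS

When only $y$ is available, an observer is placed at the head of the chain.

**Theorem 4.1.** Let Assumption 2.1 and (4) hold, and let Assumption 2.2 hold with $\lambda>\mu$. Take $k$ from (7), a positive integer $m\ge4k(d+\tau)$, and $T=(d+\tau)/m$. Then $u(t)=\alpha(z_m(t))$, with
$$\begin{aligned}\dot z_0(t)&=F\big(z^0_t,u(t-d-\tau),y(t)\big),\\ \dot z_i(t)&=f\big(z^i_t,u(t-d-\tau+iT)\big)-k\big(z_i(t-T)-z_{i-1}(t)\big),\quad i=1,\dots,m,\end{aligned}$$
makes the closed loop GAS.

*Proof:* Solutions are again global and bounded by $CN$ on fixed bounded intervals. Put $e_i(t)=z_i(t)-x(t-\tau+iT)$ for $i=0,\dots,m$.

The function $\hat x(t)=z_0(t+\tau)$ solves the observer equation of Assumption 2.2. Hence $e_0$ satisfies (10). The other errors satisfy (9), so the same induction proves (10) for them.

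Since $mT-\tau=d$, we still have $u(t-d)=\alpha(x(t)+e_m(t-d))$ for $t\ge d$. Lemma 2.4 gives a $\mathcal{KL}$ bound on $x$. The identities $z_i(t)=x(t-\tau+iT)+e_i(t)$ extend it to the whole state. ∎

## V. Sharpness of the Threshold and of the Observer Rate

### A. A Family of Third-Order Plants

Fix $a\ge0$, $b>0$, $\delta>0$ and a rate $\lambda$ with $0<\lambda<\mu(a,b,\delta)$. Choose $b_1\in(0,b)$ and a function $\varepsilon$ as follows.

- **Case I ($\mu<\infty$).** Pick $\nu\in(\lambda,\mu)$, and take $b_1$ so close to $b$ that $\nu<\mu(a,b_1,\delta)$. This is possible because $\chi<0$ on the compact interval $[0,\nu]$. Set $\varepsilon(r)=e^{-\nu|r|}$.
- **Case II ($\mu=\infty$).** Take $b_1$ with $b_1\delta e^{1+a\delta}>1$. Set $\varepsilon(r)=e^{-r^2}$.

Let $L_\varepsilon$ be a Lipschitz constant of $\varepsilon$, and choose $\kappa$ with
$$0<\kappa<\min\{1,\lambda\},\qquad\kappa(11+a+b+L_\varepsilon)\le b-b_1.\tag{11}$$
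For a scalar history $\phi$, define
$$W(\phi)=\operatorname*{osc}_{\theta\in[-\delta,0]}e^{\kappa\theta}\phi(\theta).$$
This is a seminorm bounded by $2\|\phi\|_c$, so it is 2-Lipschitz. It vanishes exactly on the multiples of $e^{-\kappa\theta}$.

The plant has state $x=(r,w,q)$, output map $h(x)=(r,w)$, and equations
$$\begin{aligned}\dot r&=-\operatorname{sat}(\kappa r)+2\sigma(\kappa r-2)\,\sigma(2-\kappa w),\\ \dot w&=\sigma(\kappa r-1)\Big[a\sigma(|w|)+b_1\sigma(|w(t-\delta)|)+\kappa\sigma\big(\varepsilon(r)-W(q_t)\big)\Big]\\ &\qquad-\big(1-\sigma(\kappa r-1)\big)\operatorname{sat}(\kappa w),\\ \dot q&=-\lambda q+u(t-d).\end{aligned}\tag{12}$$

A large $r$ keeps growing until $w$ becomes large and turns it back. The variable $w$ is pushed away from zero only when $q$ follows a multiple of $e^{-\kappa t}$ to within $\varepsilon(r)$. The nominal feedback achieves this exactly. We shall see that approximate controllers can miss it forever.

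**Lemma 5.1.** The plant (12) is GLC. It satisfies Assumption 2.1 with the given $a,b$ and $\alpha(x)=(\lambda-\kappa)q$. It satisfies Assumption 2.2 with rate $\lambda$.

*Proof:* *Lipschitz constants.* Every product in (12) has bounded Lipschitz factors, so $f$ is GLC. Also $f(0,0)=0$.

In the nominal loop $\dot q=-\kappa q$. The first and third components of $g$ have Lipschitz constants $5\kappa$ and $\kappa$. The second changes by at most
$$a\|\phi(0)-\varphi(0)\|+\big[b_1+\kappa(5+a+b+L_\varepsilon)\big]\|\phi-\varphi\|_c.$$
Adding these bounds and using (11) gives (3).

*Convergence.* In the nominal loop, $W(q_t)=0$ for $t\ge\delta$. Suppose that $\kappa r(t)>2$ for all $t\ge0$. Then $r(t)\le r(0)+t$, and for $t\ge\delta$,
$$\dot w=a\sigma(|w|)+b_1\sigma(|w(t-\delta)|)+\kappa\varepsilon(r)>0.\tag{13}$$

If $w(t_1)>0$ for some $t_1\ge\delta$, then $\dot w\ge b_1\sigma(w(t_1))$ after time $t_1+\delta$. So $w\to\infty$, and eventually $\dot r=-1$. This contradicts $\kappa r>2$.

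Otherwise $p=-w$ is positive and decreasing on $[\delta,\infty)$. By (13), its limit must be zero. Thus, for large $t$,
$$\dot p(t)=-ap(t)-b_1p(t-\delta)-\kappa\varepsilon(r(t)).$$
In Case II this contradicts Lemma 2.5, because $\mu(a,b_1,\delta)=\infty$. In Case I it gives
$$p(t)\ge\kappa\int_t^\infty e^{-\nu(r(0)+s)}ds=\frac\kappa\nu e^{-\nu r(0)}e^{-\nu t}.$$
This again contradicts Lemma 2.5, because $\nu<\mu(a,b_1,\delta)$.

Every solution therefore reaches the region $\kappa r\le2$. There $\dot r=-\operatorname{sat}(\kappa r)$, so the region is forward invariant and $r\to0$. Eventually $\dot w=-\operatorname{sat}(\kappa w)$, and hence $x\to0$.

*Uniformity.* Near the origin the loop is $\dot x=-\kappa x$, so the origin is stable. By Gronwall's inequality, the segments $x_\delta$ issuing from a ball $\|x_0\|_c\le R$ are bounded and equi-Lipschitz. Their closure is therefore compact.

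Fix any ball about the origin. By convergence, stability and continuous dependence, each point of the compact set has a neighborhood whose solutions stay in that ball after a common time. A finite subcover shows that convergence is uniform for $\|x_0\|_c\le R$. Gronwall's inequality then gives uniform boundedness. Together with stability, these properties yield a $\mathcal{KL}$ estimate.

*Observer.* Let $l=\lambda+2L_fe^{\lambda\delta}$ and
$$F(\phi,u,y)=f(\phi,u)+l\,\big(y-h(\phi(0)),\,0\big).$$
Write the error as $\tilde x=\hat x-x=(\tilde y,\tilde q)\in\mathbb R^2\times\mathbb R$. Then
$$\tilde q(t)=\tilde q(0)e^{-\lambda t},\qquad \|\dot{\tilde y}+l\tilde y\|\le L_f\|\tilde x_t\|_c.$$
With $M(t)=\max_{-\delta\le s\le t}e^{\lambda s}\|\tilde x(s)\|$, variation of constants gives $M(t)\le2\|\tilde x_0\|_c+M(t)/2$. Assumption 2.2 follows with $\lambda_1=4$. ∎

Both impossibility proofs use the same escape criterion. Fix $r_0\ge3/\kappa$ and put $\ell=\delta/2$. For integers $j\ge0$, define
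$$I_j=[(j-1)\ell,\,j\ell],\qquad \Omega_j(\xi)=e^{-\kappa j\ell}\operatorname*{osc}_{s\in I_j}e^{\kappa s}\xi(s),\qquad \varepsilon_j=e^{\kappa\ell}\varepsilon(r_0+j\ell).$$
Each $\Omega_j$ is a seminorm. Suppose that a continuous function $\xi$ satisfies
$$\Omega_j(\xi)>\varepsilon_j\quad\text{for all }j\ge0.\tag{14}$$
For $t\in[j\ell,(j+1)\ell]$ we have $I_j\subset[t-\delta,t]$, and so
$$W(\xi_t)\ge e^{-\kappa\ell}\Omega_j(\xi)>\varepsilon(r_0+t).$$
Consequently, *with $q=\xi$, the pair $(r,w)=(r_0+t,0)$ solves the first two equations of (12) for all $t\ge0$.* For the same conclusion on $[0,t_*)$, only the indices with $j\ell<t_*$ are needed.

### B. Output Feedback Case

**Theorem 5.2.** Let $a\ge0$, $b,\delta>0$ and $0<\lambda<\mu(a,b,\delta)$. Consider (12) with any $d,\tau\ge0$, and let $r_0=3/\kappa$. For every locally bounded measurable input on $[0,t_*)$, where $t_*\le\infty$, some initial function produces
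$$y(t)=(r_0+t-\tau,\,0),\qquad0\le t<t_*.\tag{15}$$
Hence no deterministic causal output feedback makes (12) GAS, although Assumption 2.1 holds and Assumption 2.2 holds with rate $\lambda$.

*Proof:* Let $q^*$ solve the third equation of (12) with the given input and zero history. Every function $q^c(t)=q^*(t)+ce^{-\lambda t}$, $c\in\mathbb R$, solves the same equation. Moreover,
$$\Omega_j(q^c-q^{c'})=|c-c'|\,e^{-\lambda j\ell}\big(e^{(\lambda-\kappa)\ell}-1\big).$$
Thus, for $j\ell<t_*$, the set of $c$ with $\Omega_j(q^c)\le\varepsilon_j$ has diameter at most
$$\frac{2\varepsilon_je^{\lambda j\ell}}{e^{(\lambda-\kappa)\ell}-1}.$$
These diameters are summable. In Case I this follows from $\nu>\lambda$, and in Case II from the Gaussian decay of $\varepsilon$. Some real $c$ therefore lies in none of the sets. By the escape criterion, $x(t)=(r_0+t,0,q^c(t))$, $-\Delta\le t<t_*$, is a solution. This proves (15).

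Now take any causal controller and fix its initial state. Feed it the signal $(r_0+t-\tau,0)$, and let $u$ be its response on the maximal interval $[0,t_*)$. The solution just constructed reproduces this signal, so it is a closed-loop solution. Either the controller ceases to exist in finite time, or $r(t)\to\infty$. ∎

Theorem 5.2 also shows that Theorem 3.1 cannot be reduced to the ISS results by redesigning the feedback.

**Corollary 5.3.** In Case I, Theorem 3.1 stabilizes (12) for every input delay. Yet, for $d=0$, no feedback makes (12) GES, and no locally Lipschitz $\tilde\alpha$ makes
$$\dot x=f\big(x_t,\tilde\alpha(x(t)+v(t))\big)$$
ISS with respect to $v$.

*Proof:* The first assertion follows from Lemma 5.1. GES is impossible because $\dot r\ge-1$ for every input.

Suppose that an ISS feedback $\tilde\alpha$ exists. Take $d=\tau=0$ and apply $u=\tilde\alpha(\hat x)$, with the observer of Lemma 5.1. The error $v=\hat x-x$ is bounded, so ISS makes every closed-loop solution global and bounded. The proof of Theorem 5.2 excludes this. ∎

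### C. State Feedback Case

Beyond the threshold, sequential predictors can fail even when the full state is measured.

**Theorem 5.4.** Let $a\ge0$ and $b,\delta>0$ satisfy $b\delta e^{1+a\delta}>1$. Consider (12) in Case II, with any $d>0$ and with the state measured.

1. The exact predictor feedback
$$u(t)=(\lambda-\kappa)\Big[e^{-\lambda d}q(t)+\int_{t-d}^te^{-\lambda(t-s)}u(s)\,ds\Big]$$
makes the closed loop GAS.
2. Take any $m\ge1$, any real gains $k_1,\dots,k_m$, and any GLC function $\tilde\alpha:\mathbb R^3\to\mathbb R$. With $T=d/m$ and $z_0=x$, the closed loop under
$$\begin{aligned}u(t)&=\tilde\alpha(z_m(t)),\\ \dot z_i(t)&=f\big(z^i_t,u(t-d+iT)\big)-k_i\big(z_i(t-T)-z_{i-1}(t)\big),\quad i=1,\dots,m,\end{aligned}\tag{16}$$
has a solution with $r(t)\to\infty$.

*Proof:* In part 1, the bracket equals $q(t+d)$. The plant state is thus bounded by a constant times $N$ on $[0,d]$, and it follows the nominal loop afterwards. Lemma 5.1 gives GAS.

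For part 2, suppose first that $k_m=0$. Then $u$ does not depend on $x$, and Theorem 5.2 applies. Assume from now on that $k_m\ne0$.

*Step 1: a two-parameter family of candidates.* Choose $\omega\in\mathbb C$ with
$$\omega+\lambda+k_me^{-\omega T}=0.$$
Such a root exists because $s\mapsto se^s$ maps $\mathbb C$ onto $\mathbb C$. Note that $\omega+\lambda\ne0$. The function $E(t)=\operatorname{Re}e^{\omega t}$ satisfies
$$\dot E(t)+\lambda E(t)=-k_mE(t-T).\tag{17}$$

Let $r_0\ge3/\kappa$, to be chosen later. Put $A(t,\zeta)=\tilde\alpha(r_0+t,0,\zeta)$ for $t\ge d$, and $A(t,\zeta)=0$ for $t<d$. For $(\zeta_0,c)\in Q:=[0,1]^2$, define $\zeta$ and $q$ on $\mathbb R$ by
$$\dot\zeta=-\lambda\zeta+A(t,\zeta)+c(\dot E+\lambda E),\qquad\zeta(0)=\zeta_0,\qquad q=\zeta-cE.\tag{18}$$
For $t\ge-\Delta$, set
$$\begin{aligned}x(t)&=(r_0+t,\,0,\,q(t)),\\ z_i(t)&=x(t+iT),\qquad i<m,\\ z_m(t)&=(r_0+t+d,\,0,\,\zeta(t+d)).\end{aligned}\tag{19}$$

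Then $u(t-d)=A(t,\zeta(t))$, and (18) gives $\dot q=-\lambda q+u(t-d)$. The correction terms in (16) vanish for $i<m$. For $i=m$,
$$z_m(t-T)-z_{m-1}(t)=\big(0,\,0,\,cE(t+d-T)\big).$$
By (17) and (18), the third component of every predictor equation holds.

By the escape criterion, the first two components of all the equations hold if both $q$ and $\zeta$ satisfy (14). In that case (19) is a closed-loop solution. It remains to find such a point of $Q$.

*Step 2: sensitivity to $c$.* Let $\xi$ stand for either $q$ or $\zeta$. From (18),
$$\dot\xi+\kappa\xi=(\kappa-\lambda)\zeta+A(t,\zeta)+cH(t),\qquad H(t)=\operatorname{Re}(\gamma e^{\omega t}).\tag{20}$$
Here $\gamma=\lambda-\kappa$ if $\xi=q$, and $\gamma=\omega+\lambda$ if $\xi=\zeta$. In both cases $\gamma\ne0$.

Put $\omega_0=\operatorname{Re}\omega$. The function $e^{-\omega_0t}H(t)$ is a nonzero constant if $\omega$ is real, and a nonconstant sinusoid otherwise. Hence there is $c_0>0$ such that the first half of every $I_j$ contains a point $t_j$ with
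$$|H(t_j)|\ge c_0e^{\omega_0t_j}.$$

The function $A$ is Lipschitz in $\zeta$, uniformly in $t$ and $r_0$. All constants below are therefore independent of $j$ and $r_0$.

Take two points $(\zeta_0,c)$ and $(\zeta_0',c')$ whose solutions satisfy $\zeta(t_j)=\zeta'(t_j)$. Let $0<\theta_0\le\ell/2$. On $[t_j,t_j+\theta_0]\subset I_j$, Gronwall's inequality and the form of $H$ give
$$|\zeta-\zeta'|\le C\theta_0|c-c'|e^{\omega_0t_j},\qquad|H-H(t_j)|\le C\theta_0e^{\omega_0t_j}.$$
Fix $\theta_0$ small enough. Then (20) gives, almost everywhere on this interval,
$$\Big|\Big(\frac d{dt}+\kappa\Big)(\xi-\xi')-(c-c')H(t_j)\Big|\le\frac{c_0}2|c-c'|e^{\omega_0t_j}.$$
So the derivative of $e^{\kappa t}(\xi-\xi')$ keeps one sign there. Integrating it, we find
$$\Omega_j(\xi-\xi')\ge\tfrac12c_0\theta_0e^{-\kappa\ell}e^{\omega_0t_j}|c-c'|.\tag{21}$$

*Step 3: an area estimate.* Define the compact set and the continuous map
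$$S_j=\{(\zeta_0,c)\in Q:\Omega_j(\xi)\le\varepsilon_j\},\qquad\Phi_j(\zeta_0,c)=(\zeta(t_j),c).$$
Since $|t_j|\le(j+1)\ell$, there is $P>1$, independent of $j$ and $r_0$, with three properties.

- (i) For fixed $c$, we have $|\zeta_0-\zeta_0'|\le P^{j+1}|\zeta(t_j)-\zeta'(t_j)|$.
- (ii) As the parameters range over $Q$, the values $\zeta(t_j)$ lie in an interval of length $P^{j+1}$.
- (iii) Each section of $\Phi_j(S_j)$ with fixed first coordinate has diameter at most $P^{j+1}\varepsilon_j$.

Properties (i) and (ii) follow from Gronwall's inequality for differences of solutions of (18), applied in either time direction. Property (iii) follows from (21), because two points of $S_j$ satisfy $\Omega_j(\xi-\xi')\le2\varepsilon_j$.

By (ii), (iii) and Fubini's theorem, $\Phi_j(S_j)$ has area at most $P^{2(j+1)}\varepsilon_j$. By (i) and Fubini's theorem again, $S_j$ has area at most $P^{3(j+1)}\varepsilon_j$. Finally,
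$$\sum_{j\ge0}P^{3(j+1)}\varepsilon_j=e^{\kappa\ell}\sum_{j\ge0}P^{3(j+1)}e^{-(r_0+j\ell)^2}\longrightarrow0\qquad\text{as }r_0\to\infty.$$

For large $r_0$, the sets $S_j$ for both choices of $\xi$ do not cover $Q$. At an uncovered point, both $q$ and $\zeta$ satisfy (14). Then (19) is a closed-loop solution with $r(t)=r_0+t$. ∎

**Remark 5.5.** Estimate (5) has no counterpart beyond the threshold. In Case II, add $Ve^{-st}$ to the third equation of the nominal loop, with any $V,s>0$. A solution of $\dot q=-\kappa q+Ve^{-st}$ on $\mathbb R$ has
$$\Omega_j(q)\ge V\ell e^{-\kappa\ell}e^{-sj\ell},$$
so it satisfies (14) for large $r_0$. Thus one fixed GLC and GAS retarded system is driven to infinity, from suitable initial states, by exponentials of arbitrarily small size and arbitrarily fast decay. By Lemma 2.4, no GLC and GAS ordinary differential equation behaves in this way.

## VI. Conclusion

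Consider the class of GLC plants with a GLC feedback whose nominal loop is GAS and has constants $(a,b,\delta)$. Scalar-gain sequential predictors stabilize every member of this class, under every constant input delay, if and only if $b\delta e^{1+a\delta}\le1$. For output feedback, a GLC observer of rate above $\mu$ suffices. When $b,\delta>0$, a rate below $\mu$ does not guarantee that any causal stabilizer exists.

The observer rate $\lambda=\mu$ remains undecided. The plant (12) depends on a whole history segment through $W$, so sharpness among plants with only point-wise delays is also open. Theorem 5.4 does not address matrix gains.

## Appendix: Proof of Lemma 2.5

Define $s_0=0$ and $s_{j+1}=a+be^{s_j\delta}$. This sequence is increasing and does not exceed $\mu$. Any finite limit is a root of $\chi$. Hence $s_j\to\mu$, whether or not $\mu$ is finite.

We claim that $\dot p\le-s_jp$ on $[t_0+j\delta,\infty)$. This is clear for $j=0$. If it holds for $j$, then
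$$p(t-\delta)\ge e^{s_j\delta}p(t),\qquad t\ge t_0+(j+1)\delta,\tag{22}$$
and the differential inequality gives the claim for $j+1$. Thus $p(t)=O(e^{-s_jt})$ for every $j$, which proves the decay statement.

For large $t$, positivity and monotonicity of $p$ give
$$p(t)\ge p(t)-p(t+\tfrac\delta2)\ge b\int_t^{t+\delta/2}p(s-\delta)\,ds\ge\frac{b\delta}2\,p(t-\tfrac\delta2).$$
Using this twice, we get $p(t-\delta)\le4p(t)/(b\delta)^2$. By (22), $e^{s_j\delta}\le4/(b\delta)^2$ for every $j$. Hence $\mu<\infty$. ∎
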